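# The Price of Multiple Starts: Kernel Choice for Differentially Private Mean Shift in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift finds several modes by running from several starting points. The private algorithm DP-GRAMS correlates its noise across starts, so that the noise level does not grow with their number $k$. It uses the Gaussian kernel, and we ask how far this saving extends to other radial kernels. We work at a fixed bandwidth, with public starts, worst-case datasets and bounds that are uniform in the dimension $d$.

For continuous decaying kernels, we characterize when the gradients at $k$ starts can be released under $(\varepsilon,\delta)$-differential privacy as accurately as at one start, up to a factor independent of $k$ and $d$. This is possible exactly when the kernel is a signed scale mixture of Gaussians with a suitably integrable mixing measure. Saving any power of $k$ over independent noise requires a real-analytic profile, and holomorphy with decay in a sector suffices.

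For compactly supported kernels that are positive and Lipschitz inside their support, the obstruction applies to the modes of the kernel density estimator themselves. Suppose that $d\ge C\log k$, $\delta\le\varepsilon/\sqrt d$, and the clusters have weight at least $k\sqrt d/\varepsilon$. Then the minimax error for $k$ well-conditioned modes is $k^{1/2-o(1)}$ times the single-start bound, up to a factor $\sqrt{\log(1/\delta)}$. This holds at every fixed separation below $\sqrt2$ support radii. Above $\sqrt2$, with sufficiently accurate starts, the dependence on $k$ disappears.

## 1 Introduction

The modes of a density estimate locate the subpopulations of a dataset. A standard way to find them is mean shift (Fukunaga and Hostetler (1975); Cheng (1995); Comaniciu and Meer (2002)), which iterates

$$m(x)=\frac{\sum_i K(X_i-x)X_i}{\sum_i K(X_i-x)}.$$

One run finds one mode, so the iteration is launched from many starts.

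For sensitive data, each run consumes privacy budget, and $k$ independent runs need $\sqrt k$ times the noise of one. DP-GRAMS (Anonymous (2026)) proposes to avoid this factor by correlating the noise across starts, following Hall et al. (2013). That paper uses the Gaussian kernel and suggests that its methods carry over to other kernels. Bhattacharjee and Auddy (2026) obtain a noise level independent of $k$ for general smooth kernels, with constants that depend on the kernel and on $d$. The DP-GRAMS clustering experiments reach 50 and 64 dimensions, so the dependence on $d$ matters.

We show that, uniformly in $d$, the full saving is available only to mixtures of Gaussians. Compact support might seem especially favorable to privacy, since a record then influences only nearby runs. In high dimension it is the least favorable case. Consider the flat kernel, the Epanechnikov kernel, a truncated Gaussian or a $C^\infty$ bump, and $k$ well-conditioned modes $\mu_j$ with kernel weight at least $M$. On some such dataset, every private algorithm has

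$$\max_j\mathbb E\|\hat\mu_j-\mu_j\|^2\ \ge\ k^{1-o(1)}\,\frac{d}{M^2\varepsilon^2},$$

provided $d\ge C\log k$, $M\varepsilon\ge k\sqrt d$ and $\delta\le\varepsilon/\sqrt d$. Independent noise attains this up to the factor $k^{o(1)}\log(1/\delta)$. The bound holds even when each cluster lies outside the kernel window of every other mode.

To our knowledge, the characterization and this lower bound are new. They build on three lines of work.

- **Private density estimation.** Hall et al. (2013) and Wagner et al. (2023) release Gaussian and related kernel sums with dimension-free noise. Our upper bounds for Gaussian mixtures follow from their ideas. We add a converse, and an upper bound for analytic kernels that need not be positive definite.
- **Private linear queries.** Edmonds et al. (2020) relate optimal error to factorization norms, and Bun et al. (2014) combine reconstruction with fingerprinting. Muthukrishnan and Nikolov (2012) prove polynomial lower bounds for halfspace counts, which are close relatives of the flat kernel. Their queries are discontinuous. Our bound covers infinitely smooth kernels, and algorithms that release only the modes.
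- **Radial kernels.** Our characterization is a private counterpart of the theorem of Schoenberg (1938), proved with the duality of Bochner (1934). Alman et al. (2020) study radial kernels through Fourier analysis on the hypercube, and Ada et al. (2012) estimate Fourier norms of symmetric Boolean functions. We use the same setting, together with a theorem of Beurling (1970) and a subarc argument in the style of Borwein and Erdélyi (1997).

**Organization.** Section 2 fixes notation, and Section 3 describes the algorithm behind the upper bounds for modes. Section 4 states the results, Section 5 applies them to common kernels, and Section 6 concludes. The supplement after the references contains the proofs.

## 2 Background

### 2.1 Kernels and Mean Shift

We rescale the bandwidth to one and write $K(u)=\kappa(\|u\|^2)$ and $v(u)=K(u)u$. For a dataset $S=(X_1,\dots,X_n)$ in $\mathbb R^d$, put

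$$W_S(x)=\sum_iK(X_i-x),\qquad V_S(x)=\sum_iv(X_i-x),\qquad m_S(x)=x+\frac{V_S(x)}{W_S(x)}.$$

We call $V_S$ the gradient. For integrable $\kappa$, it is the gradient of the unnormalized kernel density estimator (KDE) with kernel $\frac12\int_{\|u\|^2}^\infty\kappa$ (Cheng (1995)).

### 2.2 Differential Privacy

A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-differentially private, or simply *private*, if

$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$

for all events $E$ and all $S,S'$ that differ in one record. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/20$.

We use three facts about zero-concentrated privacy (zCDP) from Bun and Steinke (2016). Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy. It therefore suffices to achieve

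$$\rho_0=\frac{\varepsilon^2}{9\log(1/\delta)}.$$

### 2.3 Correlated Noise

Let $f=(f_p)$ be a finite family of bounded functions on $\mathbb R^d$. Its factorization norm $\gamma_2(f)$ is the infimum of $\max_p\|\mathbf a_p\|$ over all Hilbert space representations

$$f_p(y)=\langle\mathbf a_p,\Phi(y)\rangle,\qquad\|\Phi(y)\|\le1.$$

This is a norm on real or complex families, it is invariant under conjugation, and

$$\sup_{p,y}|f_p(y)|\le\gamma_2(f)\le\sup_y\Big(\sum_p|f_p(y)|^2\Big)^{1/2}.\tag{1}$$

For real $f$, take a real representation and add Gaussian noise with covariance $(2/\rho)\langle\mathbf a_p,\mathbf a_{p'}\rangle$ to the sums $\sum_if_p(X_i)$. This is $\rho$-zCDP, because it post-processes the Gaussian mechanism for the projection of $\sum_i\Phi(X_i)$ onto the span of the $\mathbf a_p$. So noise variance at most $3\gamma_2(f)^2/\rho$ per coordinate suffices. The right side of (1) corresponds to independent noise.

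For Gaussian kernels, let $Z\sim\mathcal N(0,2\lambda I_d)$. Then

$$e^{-\lambda\|y-x\|^2}=\mathbb E\cos\langle Z,y-x\rangle,\qquad e^{-\lambda\|y-x\|^2}(y-x)=\frac{\mathbb E[Z\sin\langle Z,y-x\rangle]}{2\lambda}.\tag{2}$$

With $\Phi(y)=(\cos\langle Z,y\rangle,\sin\langle Z,y\rangle)$, these are representations with $\|\mathbf a_p\|=1$ and $\|\mathbf a_p\|=(2\lambda)^{-1/2}$, respectively. They hold for any number of points $x$.

## 3 A Multi-Start Algorithm

> **Algorithm 1: Private mean shift from $k$ starts**
>
> **Input:** data $S$, public starts $x_1,\dots,x_k$, radius $r$, weight floor $M$, privacy parameters $(\varepsilon,\delta)$.
>
> Set $T=\lceil\log_2(2+M)\rceil$ and $x_j^0=x_j$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Release noisy values $(\tilde W_j,\tilde V_j)$ of $(W_S(x_j^t),V_S(x_j^t))$, jointly for all $j$, as in Section 2.3 with $\rho=2^{t-T}\rho_0$.
> 2. Let $x_j^{t+1}$ be the projection of $x_j^t+\tilde V_j/\max(\tilde W_j,M)$ onto the ball $\overline B(x_j,r)$.
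>
> **Output:** $x_1^T,\dots,x_k^T$.

**Choice of Noise.** For the Gaussian kernel we use (2) at the current iterates, which is also where Bhattacharjee and Auddy (2026) compute their correlations. For other kernels we use independent noise, calibrated by (1).

**Budget Schedule.** Early errors are contracted by later steps. The increasing budget exploits this, so the error bound has no factor depending on $T$.

## 4 Theory

All results use the following condition.

**Assumption 1 (Kernel).** *The profile $\kappa:[0,\infty)\to[0,1]$ is measurable, $\kappa(0)=1$, and $\sqrt t\,\kappa(t)\to0$ as $t\to\infty$.*

### 4.1 The Price of One Gradient Step

Let $\mathcal G(k,d)$ be the infimum of all $e$ with the following property. For every $n$ and all starts $x_1,\dots,x_k\in\mathbb R^d$, some private mechanism satisfies $\mathbb E\|\hat V_j-V_S(x_j)\|^2\le e^2$ for all $j$ and all $S$ of size $n$. Define the *price of $k$ starts* by

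$$\Pi(k)=\sup_d\frac{\varepsilon\,\mathcal G(k,d)}{\sqrt d}.$$

Fix $\varepsilon$, $\delta$ and a kernel with $v\not\equiv0$. One start has error of order $\sqrt d/\varepsilon$, by (1) and Lemma 3 in the supplement. Independent noise gives $\Pi(k)=O(\sqrt k)$.

Let $\|\kappa\|_\star$ be the infimum of the total variation of a finite signed measure $\nu$ on $(0,\infty)$ such that

$$\kappa(t)=\int\sqrt\lambda\,e^{-\lambda t}\,\nu(d\lambda)\qquad\text{for all }t>0.\tag{3}$$

Set $\|\kappa\|_\star=\infty$ if there is no such measure.

**Theorem 4.1 (When multiple starts are free).** *Suppose Assumption 1 holds and $\kappa$ is continuous. For absolute constants $c,C>0$,*

$$c\,\|\kappa\|_\star\ \le\ \sup_k\Pi(k)\ \le\ C\,\|\kappa\|_\star\sqrt{\log(1/\delta)}.$$

*In particular, the price is bounded if and only if $\kappa$ has the form (3).*

A kernel outside this class may still improve on $\sqrt k$. Whether it saves a power of $k$ is tied to analyticity.

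**Theorem 4.2 (When a power of $k$ can be saved).** *Suppose Assumption 1 holds, and fix $\varepsilon$ and $\delta$.*

*a. Let $0<\phi\le\pi/2$. Suppose $\kappa$ extends continuously to the sector $|\arg t|\le\phi$, is holomorphic inside it, and satisfies $|\kappa(t)|=O((1+|t|)^{-2})$ there. Then $\Pi(k)\le k^{1/2-\phi/\pi+o(1)}$.*

*b. If $\kappa$ is continuous and $\Pi(k)=O(k^\theta)$ for some $\theta<1/2$, then $\kappa$ is real-analytic on $(0,\infty)$.*

*c. If $\kappa$ satisfies Assumption 2 below, then $\Pi(k)=k^{1/2-o(1)}$.*

### 4.2 The Price of Recovering the Modes

An algorithm could try to escape these lower bounds by releasing only its final answers. For compactly supported kernels, this does not help.

**Assumption 2 (Compact support).** *The profile $\kappa$ is positive and Lipschitz on $[0,1)$ and vanishes on $(1,\infty)$.*

A jump at $1$ is allowed. The next condition is a fixed-bandwidth analogue of the density, curvature and initialization conditions of DP-GRAMS. Fix a separation $\Delta>0$ and a radius $0<r\le1/4$.

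**Assumption 3 (Well-conditioned modes).** *The starts are pairwise at least $\Delta$ apart. For each $j$ there is a point $\mu_j\in\overline B(x_j,r/2)$ such that, for all $x\in\overline B(x_j,r)$,*

$$W_S(x)\ge M\qquad\text{and}\qquad\|m_S(x)-\mu_j\|\le\tfrac12\|x-\mu_j\|.$$

Non-private mean shift from $x_j$ then converges geometrically to $\mu_j$. Moreover, $\langle V_S(x),\mu_j-x\rangle\ge\frac M2\|x-\mu_j\|^2$ on the ball, so $\mu_j$ is the unique mode of the KDE there.

Let $\mathcal R(k,d,M)$ be the infimum of all $e$ with the following property. For every $n$ and all $\Delta$-separated starts, some private mechanism satisfies $\max_j\mathbb E\|\hat\mu_j-\mu_j\|^2\le e^2$ on every dataset of size $n$ that obeys Assumption 3. Privacy is required on all datasets.

**Proposition 4.3 (Accuracy of Algorithm 1).** *Under Assumption 1, Algorithm 1 is private and yields*

$$\mathcal R(k,d,M)\le C\,\Gamma\,\frac{\sqrt{d\log(1/\delta)}}{M\varepsilon},$$

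*where $C$ depends only on $\kappa$, and $\Gamma$ can be taken as follows.*

*a. For every kernel, $\Gamma=\sqrt k$.*

*b. For the Gaussian profile $\kappa(t)=e^{-t/2}$, $\Gamma=1$.*

*c. Under Assumption 2, if $\Delta>\sqrt2(1+r)$, then $\Gamma=\Delta/\sqrt{\Delta^2-2(1+r)^2}$.*

**Theorem 4.4 (Lower bound for compactly supported kernels).** *Suppose Assumptions 1 and 2 hold, and fix $\Delta<\sqrt2$ and $0<\eta<1/2$. There is a constant $C=C(\kappa,\Delta,r,\eta)$ with the following property. Put $k_*=\min\{k,\,M\varepsilon/\sqrt d\}$. If $k_*\ge C$, $d\ge C\log k_*$ and $\delta\le\varepsilon/\sqrt d$, then*

$$\mathcal R(k,d,M)\ \ge\ k_*^{1/2-\eta}\,\frac{\sqrt d}{M\varepsilon}.$$

Under its hypotheses, the theorem has three consequences.

1. When $M\varepsilon\ge k\sqrt d$, independent noise is optimal up to the factor $k^\eta\sqrt{\log(1/\delta)}$.
2. The constant $\sqrt2$ cannot be increased. For any larger $\Delta$ and small enough $r$, Proposition 4.3c removes the dependence on $k$.
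3. Taking $k=\lfloor e^{d/C}\rfloor$ shows that any bound $C_d/(M\varepsilon)$ valid for all $k$ and $M$ needs $C_d$ exponential in $d$.

These results concern the modes of the KDE at a fixed bandwidth. They do not contradict the population rates of DP-GRAMS. There, $d$ and the modes are fixed while the bandwidth vanishes, so the separation eventually exceeds $\sqrt2$ bandwidths.

## 5 Examples

The table gives the price at fixed $\varepsilon$ and $\delta$.

| Mean-shift kernel $K(u)$ | Price $\Pi(k)$ |
|---|---|
| $\exp(-\Vert u\Vert^p)$, $0<p\le2$ | bounded |
| $(1+\Vert u\Vert^2)^{-p}$, $p>1/2$ | bounded |
| $\exp(-\Vert u\Vert^p)$, $p>2$ | unbounded, and at most $k^{1/2-1/p+o(1)}$ |
| Flat, Epanechnikov, biweight, smooth bump | $k^{1/2-o(1)}$ |
| Gaussian truncated at any fixed radius | $k^{1/2-o(1)}$ |

The profiles in the first two rows are completely monotone, so $\kappa(t)=\mathbb Ee^{-\lambda t}$ for a positive random variable $\lambda$. Hence

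$$\|\kappa\|_\star\le\mathbb E\lambda^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}\kappa(t)\,dt<\infty.$$

In the third row, (3) would give a holomorphic extension that is bounded on $\operatorname{Re}t\ge1$. But $\exp(-t^{p/2})$ is unbounded along rays with angle slightly above $\pi/p$. The upper bound is Theorem 4.2a with $\phi\uparrow\pi/p$. The last two rows follow from Theorem 4.2c, after scaling the support radius to one.

## 6 Conclusion

Among continuous decaying radial kernels, the Gaussian mixtures (3) are exactly those for which multiple starts are free uniformly in the dimension. For the usual compactly supported kernels, in the regime of Theorem 4.4 with large clusters, no algorithm saves a power of $k$ over independent runs. We have not determined the exact exponent for analytic kernels. In particular, it is open whether $1/2-1/p$ is sharp for $\exp(-\|u\|^p)$.

# Supplement: Proofs

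## A Tools for the Lower Bounds

A *block* is a random list of records of fixed length, together with a statistic $s\in\mathbb R^q$ of that list. It is *$\sigma$-hard* if every private estimator computed from it has $\mathbb E\|\hat s-s\|^2\ge\sigma^2$.

The first lemma is a form of the trace-norm lower bound for linear queries (compare Edmonds et al. (2020)).

**Lemma 1.** *Let a dataset consist of fixed records and independent $\sigma$-hard blocks with statistics $s_y$, for $y$ in a finite set $\mathcal Y$. Let $A,B$ be real matrices with $\|B\|_{\rm op}\le1$ and $(BA)_{yy}=\tau$ for all $y$. Put $Q_p=\sum_yA_{py}s_y$. Then every private estimator satisfies*

$$\sum_p\mathbb E\|\hat Q_p-Q_p\|^2\ge|\mathcal Y|\,\tau^2\sigma^2.$$

*Proof.* Assume $\tau\ne0$. Fix $y$ and condition on the other blocks. Then

$$\tau^{-1}\Big((B\hat Q)_y-\sum_{y'\ne y}(BA)_{yy'}s_{y'}\Big)$$

is a private estimator of $s_y$, and its error is $\tau^{-1}(B(\hat Q-Q))_y$. Hence $\mathbb E\|(B(\hat Q-Q))_y\|^2\ge\tau^2\sigma^2$. Sum over $y$ and use $\|B\|_{\rm op}\le1$. ∎

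We use two standard blocks. The second comes from the fingerprinting argument of Dwork et al. (2015).

**Lemma 2.**

*a. Let a fair coin place $n_0=\lceil1/\varepsilon\rceil$ records either all at one point or all at another. Let $s\in\{0,n_0\}$ count those at the first point. This block is $(c/\varepsilon)$-hard for an absolute constant $c>0$.*

*b. Draw $\theta$ uniformly from $[-1,1]^q$. Given $\theta$, draw $w_1,\dots,w_{n_0}\in\{\pm1\}^q$ with all entries independent and $\mathbb E[w_i\mid\theta]=\theta$. Put $s=q^{-1/2}\sum_iw_i$. If $1\le n_0\le\sqrt q/(108\varepsilon)$ and $\delta\le\varepsilon/\sqrt q$, this block is $(n_0/\sqrt6)$-hard.*

*Proof.* (a) We have $n_0\varepsilon\le2$ and $\delta(e^2-1)/\varepsilon\le1/3$. By group privacy, the two output laws are $(2,1/3)$-indistinguishable. Every guess of the coin therefore errs with probability at least $e^{-2}/3$. Rounding $\hat s$ gives $\mathbb E(\hat s-s)^2\ge n_0^2e^{-2}/12$.

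(b) Let $\bar w$ be the sample mean, and let $\hat\theta$ be the projection of $\sqrt q\,\hat s/n_0$ onto $[-1,1]^q$. It suffices to prove $\mathbb E\|\hat\theta-\bar w\|^2\ge q/6$.

Put $U_i=\langle\hat\theta,w_i-\theta\rangle$ and $g_l(\theta)=\mathbb E[\hat\theta_l\mid\theta]$. The score for $\theta_l$ is $\sum_i(w_{il}-\theta_l)/(1-\theta_l^2)$. Integration by parts gives

$$\sum_i\mathbb EU_i=\sum_l\mathbb E[(1-\theta_l^2)\partial_lg_l]=2\,\mathbb E\langle\hat\theta,\theta\rangle.$$

Define $U_i'$ like $U_i$, but compute $\hat\theta$ after replacing $w_i$ by a conditionally independent copy. Then $\mathbb EU_i'=0$ and $\mathbb E(U_i')^2\le q$, and both variables are bounded by $2q$ in absolute value. Applying privacy to their positive and negative parts gives

$$\mathbb EU_i\le\sinh(\varepsilon)\sqrt q+4q\delta\le6\varepsilon\sqrt q.$$

Consequently,

$$\mathbb E\langle\hat\theta,\bar w\rangle=\Big(\frac12+\frac1{n_0}\Big)\sum_i\mathbb EU_i\le9n_0\varepsilon\sqrt q\le\frac q{12}.$$

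Since $\mathbb E\|\bar w\|^2\ge q/3$, the claim follows. ∎

**Lemma 3.** *Suppose Assumption 1 holds, and let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be finite. Let $A$ consist of some of the rows $(v_l(y-x))_{y\in\mathcal Y}$, where $x\in\mathcal X$ and $l\le d$. For $B$ and $\tau$ as in Lemma 1,*

$$\mathcal G(|\mathcal X|,d)\ge\frac{c\,|\tau|}{\varepsilon}\sqrt{|\mathcal Y|/|\mathcal X|}.$$

*Proof.* For each $y$, use the block of Lemma 2a, with $y$ as the first point and a common remote point as the second. As the remote point tends to infinity, Assumption 1 gives $V_S(x)=\sum_yv(y-x)s_y+o(1)$, uniformly over $x\in\mathcal X$ and the coins. Apply Lemma 1. ∎

For example, take $\mathcal X=\{0\}$, let $\mathcal Y$ be $\sqrt t$ times the standard basis, and let $B=I$. This gives $\mathcal G(1,d)\ge c\sqrt t\,\kappa(t)\sqrt d/\varepsilon$.

## B Radial Kernels on the Hypercube

Write $|z\oplus y|$ for Hamming distance, and put

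$$\mathsf D_h^\ell\kappa(a)=\sum_{i=0}^\ell(-1)^i\binom\ell i\kappa(a+ih).$$

**Lemma 4.** *For $a,b>0$, let $A_{zy}=\kappa(a+b|z\oplus y|)$, where $z,y\in\{0,1\}^{2\ell}$. There is a matrix $B$ as in Lemma 1 with*

$$\tau\ge\frac{|\mathsf D_{2b}^\ell\kappa(a)|}{2\ell+1}.$$

*Proof.* The characters of the hypercube are eigenvectors of $A$, with eigenvalues

$$\Lambda_\omega=\sum_z(-1)^{\langle\omega,z\rangle}\kappa(a+b|z|).$$

Let $B$ have the same eigenvectors, with eigenvalues $\operatorname{sign}\Lambda_\omega$. Then $BA$ is translation invariant, so each diagonal entry equals $\tau=4^{-\ell}\sum_\omega|\Lambda_\omega|$.

If $|\omega|=\ell$, then

$$\sum_z(-1)^{\langle\omega,z\rangle}\zeta^{|z|}=(1-\zeta)^\ell(1+\zeta)^\ell=(1-\zeta^2)^\ell,$$

and so $\Lambda_\omega=\mathsf D_{2b}^\ell\kappa(a)$. There are $\binom{2\ell}\ell\ge4^\ell/(2\ell+1)$ such $\omega$. ∎

These differences never exceed $2^\ell$. Near the edge of a compact support they almost reach that value, however smooth the kernel is.

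**Lemma 5.** *Suppose Assumptions 1 and 2 hold, and fix $0<\alpha<1/4$. Put $b=\alpha/(2\ell)$ and $a_p=1-b/2-2bp$. Then, as $\ell\to\infty$,*

$$G_\ell:=\max_{0\le p\le\ell}|\mathsf D_{2b}^\ell\kappa(a_p)|\ge2^{\ell-o(\ell)}.$$

*Proof.* Let $f(\zeta)=\sum_{p=0}^\ell\kappa(a_p)\zeta^p$. For $p<0$ we have $a_p>1$, so $\kappa(a_p)=0$. Therefore, for $0\le p\le\ell$, the coefficient of $\zeta^p$ in $(1-\zeta)^\ell f(\zeta)$ is $\mathsf D_{2b}^\ell\kappa(a_p)$. The remaining coefficients are at most $2^\ell$ in absolute value.

Fix $0<R<1$. On the circle $|\zeta|=R$,

$$|1-\zeta|^\ell|f(\zeta)|\le\frac{G_\ell+2^\ell R^\ell}{1-R}.\tag{4}$$

Since $1+R>2\sqrt R$, there is an arc $I$ around $-R$, independent of $\ell$, on which $|1-\zeta|\ge2\sqrt R$. We claim that $\max_I|f|\ge e^{-o(\ell)}$.

Let $J_\ell$ be the mean of $\log|f|$ over the circle. By the inequality of Mahler (1960), the $p$-th coefficient of a polynomial of degree $\ell$ is at most $\binom\ell p$ times the geometric mean of its modulus on the unit circle. Applied to $f(R\,\cdot)$, this gives

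$$\kappa(a_p)R^p\le\binom\ell pe^{J_\ell}.$$

Take $p=\lceil s\ell\rceil$ for a fixed $s\in(0,1)$. Then $\kappa(a_p)\to\kappa(1-\alpha s)>0$, so

$$\liminf_\ell J_\ell/\ell\ge s\log R+s\log s+(1-s)\log(1-s).$$

Letting $s\downarrow0$ gives $J_\ell\ge-o(\ell)$. On the other hand, $|f|\le1/(1-R)$ on the circle. Writing $|I|$ for the normalized length of the arc,

$$J_\ell\le|I|\log\max_I|f|+\log\frac1{1-R}.$$

This proves the claim.

Now (4) gives $G_\ell\ge2^\ell\big(R^{\ell/2}e^{-o(\ell)}-R^\ell\big)$. Hence $\liminf G_\ell^{1/\ell}\ge2\sqrt R$. Let $R\uparrow1$. ∎

## C Proof of Theorem 4.1

**Upper bound.** Fix the starts. For $\operatorname{Re}z>0$, define the family

$$E(z)_{j,l}(y)=z^{1/2}e^{-z\|y-x_j\|^2}(y-x_j)_l.\tag{5}$$

By (2), $\gamma_2(E(\lambda))\le1$ for $\lambda>0$. Under (3), the gradient family $\mathbf v=(v_l(\cdot-x_j))_{j,l}$ equals $\int E(\lambda)\,\nu(d\lambda)$. So $\gamma_2(\mathbf v)\le\|\kappa\|_\star$, and Section 2.3 with $\rho=\rho_0$ gives the bound.

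**Lower bound.** Assume that $\Lambda=\sup_k\Pi(k)$ is finite.

*Step 1: a bound for every filter.* Let $\psi:h\mathbb Z^d\to\mathbb R^d$ be nonzero and finitely supported. Put $\hat\psi(\xi)=\sum_u\psi(u)e^{i\langle\xi,u\rangle}$ and $\|\hat\psi\|_\infty=\sup_\xi\|\hat\psi(\xi)\|$. Let $\mathcal Y$ be a cube in the lattice and let $\mathcal X=\mathcal Y-\operatorname{supp}\psi$. Define

$$A_{(x,l),y}=v_l(y-x),\qquad B_{y,(x,l)}=\psi_l(y-x)/\|\hat\psi\|_\infty.$$

Plancherel's theorem gives $\|B\|_{\rm op}\le1$. Each diagonal entry of $BA$ is $\sum_u\langle\psi(u),v(u)\rangle/\|\hat\psi\|_\infty$. As the cube grows, $|\mathcal Y|/|\mathcal X|\to1$, so Lemma 3 gives

$$\Big|\sum_u\langle\psi(u),v(u)\rangle\Big|\le C\Lambda\sqrt d\,\|\hat\psi\|_\infty.$$

Since $v$ is bounded, this extends by truncation to summable $\psi$.

For a Schwartz function $\Psi:\mathbb R^d\to\mathbb R^d$, take $\psi=h^d\Psi$ on $h\mathbb Z^d$ and let $h\to0$. The sum on the left is a convergent Riemann sum. Poisson summation gives $\limsup\|\hat\psi\|_\infty\le\|\hat\Psi\|_\infty$. Therefore

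$$\Big|\int\langle\Psi,v\rangle\Big|\le C\Lambda\sqrt d\,\|\hat\Psi\|_\infty.\tag{6}$$

*Step 2: Gaussian filters.* Let $\varphi_s$ be the density of $\mathcal N(0,sI_d)$. For finitely many $c_p\in\mathbb R$ and $t_p>0$, take

$$\Psi(u)=\sum_pc_pt_p^{-1}\varphi_{t_p/d}(u)\,u.$$

With $\lambda=\|\xi\|^2/(2d)$ and $R_d\sim\chi_d^2/d$,

$$\|\hat\Psi(\xi)\|=\sqrt{\frac{2\lambda}d}\,\Big|\sum_pc_pe^{-\lambda t_p}\Big|,\qquad\int\langle\Psi,v\rangle=\sum_pc_p\,\mathbb E[R_d\,\kappa(t_pR_d)].$$

The factor $\sqrt d$ cancels in (6). As $d\to\infty$, we have $R_d\to1$ in $L^1$. Since $\kappa$ is bounded and continuous,

$$\Big|\sum_pc_p\kappa(t_p)\Big|\le C\Lambda\sup_{\lambda>0}\Big|\sum_pc_p\sqrt\lambda\,e^{-\lambda t_p}\Big|.$$

*Step 3: duality.* The functions $\lambda\mapsto\sqrt\lambda e^{-\lambda t}$ lie in $C_0((0,\infty))$. By Step 2, sending each of them to $\kappa(t)$ defines a linear functional of norm at most $C\Lambda$ on their span. The Hahn–Banach and Riesz theorems give a measure $\nu$ that satisfies (3) and has total variation at most $C\Lambda$. ∎

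## D Proof of Theorem 4.2

**Part a.** We interpolate between correlated noise on the real axis and independent noise near the imaginary axis.

The family $E(z)$ in (5) is entrywise holomorphic and locally uniformly bounded. It is therefore holomorphic in the supremum norm, which is equivalent to $\gamma_2$ by (1). We know that $\gamma_2(E(z))\le1$ for $z>0$. Everywhere in the half-plane, (1) gives

$$\gamma_2(E(z))^2\le k|z|\sup_{t\ge0}te^{-2t\operatorname{Re}z}\le\frac k{\cos\arg z}.$$

Fix angles $\pi/2-\phi<\vartheta<\vartheta_1<\pi/2$. The three-lines theorem in the variable $\log z$ gives

$$\gamma_2(E(z))\le(k/\cos\vartheta_1)^{\vartheta/(2\vartheta_1)}\qquad\text{when }\arg z=\vartheta.\tag{7}$$

Next we write $\kappa$ as a mixture along this ray. Cauchy's formula on the sector, with $\kappa(\bar s)=\overline{\kappa(s)}$, gives for $t>0$

$$\kappa(t)=\frac1\pi\operatorname{Im}\int_0^{\infty e^{i\phi}}\frac{\kappa(s)}{t-s}\,ds.$$

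If $\arg s=\phi$ and $\arg z=\vartheta$, then $\operatorname{Re}(zs)\le-c|z||s|$ for some $c>0$. Hence $(t-s)^{-1}=\int_0^{\infty e^{i\vartheta}}e^{-z(t-s)}dz$, and Fubini's theorem yields

$$\kappa(t)=\frac1\pi\operatorname{Im}\int_0^{\infty e^{i\vartheta}}g(z)e^{-zt}\,dz,\qquad g(z)=\int_0^{\infty e^{i\phi}}\kappa(s)e^{zs}\,ds.$$

Since $\kappa$ is bounded and integrable on its ray, $|g(z)|\le C\min(1,1/|z|)$. So $|g(z)||z|^{-1/2}$ is integrable, and

$$\mathbf v=\frac1\pi\operatorname{Im}\int_0^{\infty e^{i\vartheta}}g(z)z^{-1/2}E(z)\,dz.$$

By (7), $\gamma_2(\mathbf v)\le Ck^{\vartheta/(2\vartheta_1)}$, where $C$ does not depend on $k$, $d$ or the starts. The exponent tends to $1/2-\phi/\pi$ as $\vartheta\downarrow\pi/2-\phi$ and $\vartheta_1\uparrow\pi/2$. Section 2.3 completes the proof.

**Parts b and c.** In dimension $2\ell+1$, take the starts $(\sqrt b\,z,0)$ and the sites $(\sqrt b\,y,\sqrt a)$, for $z,y\in\{0,1\}^{2\ell}$. The last coordinate of $v$ at their difference is $\sqrt a\,\kappa(a+b|z\oplus y|)$. Lemmas 3 and 4 give

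$$\sqrt a\,|\mathsf D_{2b}^\ell\kappa(a)|\le C(2\ell+1)^{3/2}\,\Pi(4^\ell)\qquad\text{for all }a,b>0.\tag{8}$$

For part b, we use the following theorem of Beurling (1970). Let $f$ be continuous on a compact interval $I$. Suppose there are constants $C$ and $\Theta<2$ such that $|\mathsf D_h^\ell f(a)|\le C\Theta^\ell$ for all $\ell\ge1$ whenever $[a,a+\ell h]\subset I$. Then $f$ is real-analytic in the interior of $I$. Since $4^\theta<2$, inequality (8) verifies this hypothesis on every compact interval in $(0,\infty)$.

For part c, combine (8) with Lemma 5 to get $\Pi(4^\ell)\ge2^{\ell-o(\ell)}$. The claim follows because $\Pi$ is nondecreasing and $O(\sqrt k)$. ∎

## E Proof of Proposition 4.3

The budgets sum to less than $\rho_0$, and each covariance depends only on earlier outputs. This proves privacy.

At each step, the representation of the released family has $\max_p\|\mathbf a_p\|\le C\Gamma$. In case a this follows from (1), and in case b from (2).

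In case c, a record $y$ affects only the runs whose starts lie within $1+r$ of it. If there are $s$ such starts, then summing over them gives

$$\binom s2\Delta^2\le\sum_{i<j}\|x_i-x_j\|^2\le s\sum_i\|x_i-y\|^2\le s^2(1+r)^2.$$

So $s\le\Gamma^2$, and (1) applies again.

Now fix a run, and write $W,V$ for the true values at its current iterate $x$. Assumption 3 gives $W\ge M$ and $\|V/W\|\le\frac32\|x-\mu_j\|\le1$. Therefore

$$\Big\|\frac{\tilde V}{\max(\tilde W,M)}-\frac VW\Big\|\le\frac{\|\tilde V-V\|+|\tilde W-W|}M.$$

Projection does not increase the distance to $\mu_j$. So $e_t=(\mathbb E\|x_j^t-\mu_j\|^2)^{1/2}$ satisfies

$$e_{t+1}\le\frac{e_t}2+\frac{C\Gamma}M\sqrt{d/\rho_0}\;2^{(T-t)/2}.$$

Summing the geometric series gives $e_T\le2^{-T}+C\Gamma\sqrt{d/\rho_0}/M$. Finally, $2^{-T}\le1/M$. ∎

## F Proof of Theorem 4.4

We place heavy clusters in nearly orthogonal directions around a small set of shared records. The shared records lie near the edge of all these clusters' windows, and the displacements of the modes reveal linear combinations of them.

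We may assume $\Delta\ge1.4$, since a larger separation only restricts the instances. Constants may depend on $\kappa,\Delta,r,\eta$, and $k_*$ is sufficiently large.

**Step 1: parameters.** Choose $0<\alpha<1/4$ with $2(1-3\alpha)(1-\alpha)\ge\Delta^2$. Let $k_0=4^\ell$ be the largest power of four not exceeding $k_*^{1-\eta}$.

Take $b$ and a maximizing $a=a_p$ from Lemma 5. Then $1-2\alpha\le a<1$, and

$$|a+bi-1|\ge b/2\qquad\text{for every integer }i.\tag{9}$$

For $A_{zy}=\kappa(a+b|z\oplus y|)$, Lemmas 4 and 5 provide a matrix $B$ with

$$\tau\ge k_0^{1/2-\eta/2}.\tag{10}$$

Let $d'=\lceil6\ell/\alpha^2\rceil$. There are unit vectors $e_z\in\mathbb R^{d'}$, indexed by $z\in\{0,1\}^{2\ell}$, with pairwise inner products at most $\alpha$. Indeed, normalized random sign vectors fail with probability at most $16^\ell e^{-d'\alpha^2/2}<1$.

Put $q=d-2\ell-d'$, which is at least $d/2$ because $d\ge C\log k_*$. Set

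$$n_0=\lfloor\sqrt q/(108\varepsilon)\rfloor,\qquad N=k_0n_0,\qquad\beta=N/M.$$

Then $n_0\ge c\sqrt d/\varepsilon$ and $\beta\le k_0/k_*\le k_*^{-\eta}$. In particular, $\beta=o(b)$.

**Step 2: the dataset.** Write $\mathbb R^d=\mathbb R^{2\ell}\times\mathbb R^{d'}\times\mathbb R^q$, and define the starts

$$x_z=\big(\sqrt b\,z,\ \sqrt{a-\alpha}\,e_z,\ 0\big).$$

Their squared distances are at least $2(a-\alpha)(1-\alpha)\ge\Delta^2$. Place the other $k-k_0$ starts far from these and from each other. At every start, put $M'=\lceil M/\min_{[0,1/16]}\kappa\rceil$ records.

For each $y\in\{0,1\}^{2\ell}$, draw an independent block $w_{y,1},\dots,w_{y,n_0}$ from Lemma 2b, with statistic $s_y$. Add the $N$ shared records

$$Y_{y,i}=\big(\sqrt b\,y,\ 0,\ \sqrt{\alpha/q}\,w_{y,i}\big).$$

For every outcome of the blocks,

$$\|Y_{y,i}-x_z\|^2=a+b|z\oplus y|\le1+\alpha.\tag{11}$$

**Step 3: Assumption 3 holds for every outcome.** Near a remote start, $W_S\ge M$ and $m_S$ is constantly equal to that start.

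Now let $x\in\overline B(x_z,r)$. The other clusters are at distance at least $\Delta-r>1$, so

$$W_S(x)=M'K(x_z-x)+\sum_{y,i}K(Y_{y,i}-x)\in[M,CM],$$

$$m_S(x)=x_z+\frac{\sum_{y,i}K(Y_{y,i}-x)(Y_{y,i}-x_z)}{W_S(x)}.$$

By (11), $\|m_S(x)-x_z\|\le2\beta$.

On the smaller ball $B_z=\overline B(x_z,10\beta)$, the squared distances in (11) change by $O(\beta)=o(b)$. By (9), none of them reaches $1$. Each function $K(Y_{y,i}-\cdot)$ is therefore $C$-Lipschitz on $B_z$.

The numerator above is thus bounded by $2N$ and is $CN$-Lipschitz. The denominator is at least $M$ and is $CM$-Lipschitz. It follows that $m_S$ is $C\beta$-Lipschitz on $B_z$, where $C\beta\le1/2$. It has a fixed point $\mu_z$ with $\|\mu_z-x_z\|\le2\beta\le r/2$.

This proves the contraction inequality on $B_z$. For $x\in\overline B(x_z,r)\setminus B_z$, we have $\|m_S(x)-\mu_z\|\le4\beta$ and $\|x-\mu_z\|\ge8\beta$, so it holds there too.

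**Step 4: the modes reveal $As$.** Let $P$ be the projection onto the third factor. By (11) and the same computation at any $x\in\ker P$, the distances $\|Y_{y,i}-x\|$ do not depend on the blocks. Hence $W_S$ and $(I-P)m_S$ are nonrandom on $B_z\cap\ker P$.

The map $(I-P)m_S$ is a contraction of that set into itself, so it has a nonrandom fixed point $\bar\mu_z$. Define the nonrandom numbers

$$\bar W_z=W_S(\bar\mu_z),\qquad\bar A_{zy}=K(Y_{y,1}-\bar\mu_z).$$

Step 3 gives $|\bar A_{zy}-A_{zy}|\le C\beta$. Put $Q=As$ and $\bar Q=\bar As$. Then

$$m_S(\bar\mu_z)-\bar\mu_z=Pm_S(\bar\mu_z)=\sqrt\alpha\,\bar Q_z/\bar W_z.$$

Contraction gives $\|\mu_z-\bar\mu_z\|\le2\|m_S(\bar\mu_z)-\bar\mu_z\|$. Using the Lipschitz bound once more,

$$\|\mu_z-m_S(\bar\mu_z)\|\le C\beta\sqrt\alpha\,\|\bar Q_z\|/\bar W_z.$$

Let $\hat\mu$ be a private estimator whose root mean squared error is at most $e$ at every mode, for every outcome. Then $\hat Q_z=\bar W_zP\hat\mu_z/\sqrt\alpha$ is private, and

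$$\|\hat Q_z-Q_z\|\le CM\|\hat\mu_z-\mu_z\|+C\beta\|\bar Q_z\|+\|\bar Q_z-Q_z\|.$$

The $s_y$ are independent and centered, with $\|s_y\|\le n_0$. So $\mathbb E\|\sum_yc_ys_y\|^2\le n_0^2\sum_yc_y^2$ for nonrandom $c_y$. Applying this to the last two terms gives

$$\big(\mathbb E\|\hat Q_z-Q_z\|^2\big)^{1/2}\le CMe+C\beta\sqrt{k_0}\,n_0.\tag{12}$$

**Step 5: conclusion.** We have $\delta\le\varepsilon/\sqrt q$, so Lemmas 1 and 2b show that the left side of (12) is at least $\tau n_0/\sqrt6$ for some $z$. By (10), $\beta\sqrt{k_0}\le k_0^{1/2-\eta}=o(\tau)$. Therefore

$$e\ \ge\ \frac{c\,\tau n_0}M\ \ge\ c\,k_*^{(1-\eta)^2/2}\,\frac{\sqrt d}{M\varepsilon}\ \ge\ k_*^{1/2-\eta}\,\frac{\sqrt d}{M\varepsilon},$$

where the last inequality holds for large $k_*$. ∎
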